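\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathsf{b}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Oh}{\mathcal{O}}

\title{Majority Vote in Stubborn Networks:\\ How Many Elites Does It Take to Win?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the nodes of a graph be white, except for a small black set, the elite. In each round, every node polls its neighbors, counting each elite node $r$ times, and switches color if at least a $\gamma$ fraction disagrees with it. Out and Zehmakan proposed a large stubbornness factor $\gamma$ as a way to overpower the elite. We ask what this countermeasure guarantees when nothing is known about the graph.

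Let $1/2<\gamma<1$ and $\beta=\gamma/(1-\gamma)$. If $\beta>\sqrt{r^2+1}$, we prove that the smallest elite which can win a permanent majority in arbitrarily large graphs has exactly $\lceil\beta/r\rceil+2$ nodes. In suitable graphs, an elite of this size turns every node black in six rounds. If $\beta\le\sqrt{r^2+1}$, five nodes suffice.

We then take $r=1$ and give black and white nodes different stubbornness factors, $\psi_1\in(1/2,1)$ and $\psi_2\in(1/2,1]$. The minimum size of a winning elite, over all graphs with at least $n$ nodes, is bounded if $2\psi_2<1+\psi_1$ and is $\Theta(\log n)$ otherwise.
\end{abstract}

\section{Introduction}
People who are undecided about a product or a proposal tend to follow their acquaintances. This gives a few well-connected individuals the chance to decide the opinion of a whole community. An obvious defense is to be harder to convince: keep your opinion unless a large majority of your friends hold the other one. It requires no coordination and no knowledge of the network.

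The standard abstraction is a graph whose nodes are black or white. In the \emph{majority model}, all nodes repeatedly and simultaneously adopt the prevailing color of their neighborhood. Out and Zehmakan~\cite{OZ} study three modifications. A node with \emph{influence factor} $r$ is counted $r$ times by its neighbors. A node with \emph{stubbornness factor} $\gamma$ switches only when at least a $\gamma$ fraction of its neighborhood has the opposite color. In the \emph{$(\psi_1,\psi_2)$-majority model}, this fraction is $\psi_1$ for a black node and $\psi_2$ for a white node.

We start the process with a set $Z$, the \emph{elite}, colored black and all other nodes white. A node is \emph{eventually black} if it is black in all sufficiently late rounds. The elite is a \emph{winning set} if more than half of the nodes are eventually black, and a \emph{dynamo} if all of them are. Nodes that alternate forever do not count toward a win. (Otherwise, the center of a star would win in every second round.)

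\subsection{Our Contribution}
Out and Zehmakan showed that stubbornness works very well on real data. On a Facebook graph with elite influence factor $r=16$, the stubbornness factor $\gamma=1-\frac1{2r}$ raises the size of a winning elite from $0.4\%$ to $33\%$ of the nodes. They also proved a guarantee, under the assumption that the elite makes up so little of each outsider's neighborhood that no outsider ever changes color. We are interested in what remains without this assumption.

\paragraph{Question 1.} \textit{If all nodes have stubbornness factor $\gamma$, how many elite nodes are needed to win an arbitrarily large network?}

Let $\kappa(\gamma,r)$ be the least $k$ such that there are arbitrarily large graphs with a winning set of $k$ nodes, where these nodes have influence factor $r$ and all others have influence factor $1$.

\paragraph{Contribution 1.} Let $\gamma\in(1/2,1)$ and $\beta=\gamma/(1-\gamma)$. We prove that
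\[
\kappa(\gamma,r)=\left\lceil\frac{\beta}{r}\right\rceil+2\qquad\text{whenever }\beta>\sqrt{r^2+1}.
\]
In this range, an elite of that size can be a dynamo, whereas with one node fewer only a bounded number of nodes are eventually black, whatever the graph. For the remaining parameters we show $\kappa(\gamma,r)\le5$. For the choice $\gamma=1-\frac1{2r}$ from~\cite{OZ}, the answer is exactly four for every $r\ge2$.

So the protection given by a common stubbornness factor does not grow with the network. The reason is that stubbornness also protects the elite's converts. This suggests making white nodes more stubborn than black nodes.

\paragraph{Question 2.} \textit{For which $\psi_1,\psi_2$ must a winning set in the $(\psi_1,\psi_2)$-majority model grow with the number of nodes?}

The construction behind Contribution~1 relies on a nearly exact tie, so one might expect the answer to be $\psi_2>\psi_1$. This turns out to be false.

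\paragraph{Contribution 2.} Let all influence factors be $1$. If $2\psi_2<1+\psi_1$ or $\psi_1=1$, arbitrarily large graphs have dynamos of constant size. For all other $\psi_1,\psi_2\in(1/2,1]$, the minimum size of a winning set over all graphs with at least $n$ nodes is $\Theta(\log n)$, and so is that of a dynamo. The lower bound also holds for an elite with any fixed influence factor. The pair $(0.7,0.8)$ simulated in~\cite{OZ} lies in the constant phase, and for $\psi_1=0.7$ the logarithmic phase begins at $\psi_2=0.85$.

\subsection{Preliminaries}
\subsubsection{Graph Definitions.}
Graphs $G=(V,E)$ are finite and simple and have no isolated nodes. We write $N(v)$ for the neighborhood of $v$, $d(v)=|N(v)|$, and $d_S(v)=|N(v)\cap S|$. For disjoint sets $S$ and $S'$, the number of edges between them is $e(S,S')$.

\subsubsection{Models.}
The nodes of $Z$ have a positive integer influence factor $r$, and the other nodes have influence factor $1$. The \emph{weight} of a set is the sum of its influence factors. Let $B_t$ be the set of black nodes in round $t$, so $B_0=Z$. Let $\bw_t(v)$ and $\ww_t(v)$ be the weights of the black and the white neighbors of $v$ in round $t$, and let $\omega(v)$ be their sum. For $\psi_1,\psi_2\in(1/2,1]$, the updating rule is as follows.
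\begin{itemize}
\item A node $v\notin B_t$ belongs to $B_{t+1}$ if and only if $\bw_t(v)\ge\psi_2\,\omega(v)$.
\item A node $v\in B_t$ belongs to $B_{t+1}$ if and only if $\bw_t(v)>(1-\psi_1)\,\omega(v)$.
\end{itemize}
Elite nodes obey the same rule. The first inequality implies the second. Hence the first is sufficient, and the second is necessary, for $v\in B_{t+1}$, whatever the color of $v$. It also follows that the rule is \emph{monotone}: enlarging $B_t$ cannot remove a node from $B_{t+1}$.

A common stubbornness factor $\gamma\in(1/2,1)$ is the case $\psi_1=\psi_2=\gamma$. With $\beta=\gamma/(1-\gamma)>1$, the two conditions become
\[
\bw_t(v)\ge\beta\,\ww_t(v)\quad\text{(to turn black)},\qquad \ww_t(v)<\beta\,\bw_t(v)\quad\text{(to stay black)}.
\]

Finally, let $P_t=\bigcup_{j=1}^{t}(B_{j-1}\cap B_j)$ and $P=\bigcup_{t\ge1}P_t$. The set $P$ consists of the nodes that are black in some two consecutive rounds, so it contains all eventually black nodes. Constants in asymptotic notation may depend on $\gamma,\psi_1,\psi_2$ and $r$.

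\subsection{Prior Works}
\paragraph{Elites and Countermeasures.} Avin, Lotker, Mizrachi and Peleg~\cite{ALMP} observed that a few high-degree nodes with a moderate influence factor can control the majority model on real networks. Random connections and stubbornness were proposed as remedies in~\cite{OZ}, and related remedies for the diffusion of preference orders appear in~\cite{Z24}. We are not aware of earlier work on the smallest winning sets over all graphs when the nodes are stubborn.

\paragraph{Minimum Size of a Dynamo.} In the majority model, Peleg~\cite{Peleg} proved that a dynamo has $\Omega(\sqrt n)$ nodes if no black node ever turns white. Without this restriction, Berger~\cite{Berger} constructed arbitrarily large graphs with dynamos of $18$ nodes. His paper is the closest to ours. He also considered the rule in which a node is black in the next round exactly when more than an $\alpha$ fraction of its neighbors are black. He proved a lower bound of $\Omega(\sqrt n)$ for $\alpha>3/4$ and outlined dynamos of size $\Oh(\log n)$ for $1/2<\alpha<257/513$; see also~\cite{Z19,Z20}. That rule ignores the current color of a node and lies outside the range $\psi_1,\psi_2>1/2$.

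\paragraph{Techniques.} We borrow three ideas from Berger. The first is to make nodes alternate and then fix them to black one group at a time, starting from a near tie. The second is to chain gadgets of geometrically growing size. The third is to base lower bounds on the set $P$. Treating even and odd rounds separately amounts to working in the bipartite double cover, which is used in~\cite{OZ} to bound the stabilization time.

\section{Power of Elites Against Stubborn Nodes}
In this section, all nodes have stubbornness factor $\gamma\in(1/2,1)$. We put $\beta=\gamma/(1-\gamma)$ and $q=\lceil r\beta\rceil$.

\paragraph{Small Dynamos.} An elite node of large degree turns white in the first round. However, it can turn most of its neighbors black in that round, and these restore it in the next one. Our construction lets the elite alternate in this way and gives one of its nodes just enough additional support to stop alternating.

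\begin{theorem}\label{thm:upper}
If $\beta>\sqrt{r^2+1}$, there are arbitrarily large connected graphs in which an elite of $\lceil\beta/r\rceil+2$ nodes makes every node black by round $6$. If $\beta\le\sqrt{r^2+1}$, there are arbitrarily large connected graphs in which an elite of five nodes makes every node black by round $8$.
\end{theorem}

\begin{proof}
Let $m=\max\{2,\lceil\beta/r\rceil\}$ and $s=\lfloor mr/\beta\rfloor\ge1$. Let $x$ be a large multiple of $s$, and choose an even integer $y$ with
\[
\beta x-r\le y<\beta(x+r).
\]
This is possible because the interval is longer than $2$. The elite is $Z=H\cup\{z,u\}$, where $|H|=m$. The remaining nodes and the edges are as follows.
\begin{itemize}
\item The node $u$ is adjacent to $z$ and to $r$ leaves.
\item There are sets $X$ and $A$ of sizes $x$ and $qx/s$. They are joined by disjoint copies of $K_{s,q}$, so that each node of $X$ has $q$ neighbors in $A$ and each node of $A$ has $s$ neighbors in $X$. Moreover, $X$ is completely joined to $z$, and $A$ to $H$.
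\item There is a set $C$ of size $y$, completely joined to $H\cup\{z\}$. It induces a $p$-regular graph, where $p=\lfloor(m+1)r/\beta\rfloor$.
\end{itemize}

The node $u$ is always black. Indeed, half of the weight of its neighborhood is supplied by $z$ in round $0$, and by the leaves, which copy $u$, from round $1$ on. By induction, $H\cup\{z\}$ is black in every even round, $A\cup C$ in every odd round, and $X$ in every even round from round $2$ on. For $A$, $C$, $X$ and $z$, the inductive step uses, respectively,
\[
mr\ge\beta s,\qquad (m+1)r\ge\beta p,\qquad q\ge\beta r,\qquad y+r\ge\beta x.
\]
For $H$, it uses that all neighbors lie in $A\cup C$.

In an even round $t\ge2$ we have $\ww_t(z)\le y<\beta(x+r)\le\beta\,\bw_t(z)$, so $z$ is black from round $2$ on. In an odd round $t\ge3$, each $v\in C$ has $\ww_t(v)\le mr<\beta(p+1)\le\beta\,\bw_t(v)$, so $C$ is black from round $3$ on.

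Suppose that $\beta>\sqrt{r^2+1}$. Then $m=\lceil\beta/r\rceil$, and we claim that $q<\beta^2$. If $r\beta\le r^2+1$, then $q\le r^2+1<\beta^2$. Otherwise $\beta>r+1/r$, and $\beta^2>r\beta+1>q$. Therefore $|A|\le qx<\beta y$ for large $x$, and $H$ is black from round $4$ on. Then $A$ is black from round $5$ on and $X$ from round $6$ on.

Now suppose that $\beta\le\sqrt{r^2+1}$, so that $m=2$. We add a fifth elite node $z'$, join it to all of $C$, and change $p$ to $\lfloor4r/\beta\rfloor$. We also add a set $C'$ whose size $y'$ is the largest even integer below $\beta y$. It is completely joined to $H\cup\{z'\}$ and induces a $\lfloor3r/\beta\rfloor$-regular graph. The alternation above persists, with $z'$ black in even rounds and $C'$ in odd rounds. As before, $z$ is black from round $2$ on and $C$ from round $3$ on. Since $y'<\beta y$, the node $z'$ is black from round $4$ on, and the argument for $C$ shows that $C'$ is black from round $5$ on. We have $s=\lfloor2r/\beta\rfloor>r/\beta$, and so
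\[
q/s<\beta^2+\beta/r<\beta^2+\beta^3.
\]
Thus $|A|<\beta(y+y')$ for large $x$. It follows that $H$, $A$ and $X$ are black from rounds $6$, $7$ and $8$ on, respectively.
\end{proof}

\paragraph{One Node Fewer.} For the matching lower bound, we compare the real process with a simpler one. For $H\subseteq Z$, in the process \emph{driven by $H$} the nodes of $H$ are black exactly in the even rounds and the nodes of $Z\setminus H$ are always black. The other nodes start white and follow the updating rule. In the driven process, we define the following.
\begin{itemize}
\item $U$ is the set of nodes outside $Z$ that are ever black, and $f(v)$ is the first round in which $v\in U$ is black.
\item $Q$ is the set of nodes of $U$ that are black in some even round and in some odd round.
\item $X$ is the set of nodes $v\in U$ with $f(v)$ even and $d_H(v)\ge1$.
\item $\Gamma=r\cdot e(Z\setminus H,V\setminus Z)$.
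\end{itemize}

\begin{lemma}\label{lem:compare}
Either $P\subseteq Q\cup Z$, or some $z\in H$ satisfies $d(z)\le(\beta+1)\bigl(d_X(z)+|Q|+r|Z|\bigr)$.
\end{lemma}

\begin{proof}
By monotonicity, the black set of the real process is contained in that of the driven process as long as no node of $H$ has been black in an odd round of the real process. If this never happens, then $P\subseteq Q\cup Z$. Otherwise, let $t$ be the first odd round in which some $z\in H$ is black. The black neighbors of $z$ in the even round $t-1$ lie in $X\cup Q\cup Z$, and their weight exceeds $(1-\gamma)\omega(z)\ge d(z)/(\beta+1)$.
\end{proof}

\begin{lemma}\label{lem:Q}
$|Q|\le\Gamma$.
\end{lemma}

\begin{proof}
We work in the driven process. For $v\in Q$, let $\tau_0(v)$ and $\tau_1(v)$ be the first even and the first odd round in which $v$ is black. Just before the earlier of the two, the black neighbors of $v$ have weight at least $\gamma\omega(v)$. Just before the later one, they have weight more than $(1-\gamma)\omega(v)$. Since weights are integers,
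\[
\sum_{v\in Q}\bigl(\bw_{\tau_0(v)-1}(v)+\bw_{\tau_1(v)-1}(v)\bigr)\ge\sum_{v\in Q}\omega(v)+|Q|.
\]
A neighbor of $v$ outside $Q\cup(Z\setminus H)$ is black in rounds of at most one parity, so it is counted at most once in the term of $v$ on the left. A neighbor in $Z\setminus H$ is counted twice. An edge $\{u,v\}$ inside $Q$ contributes at most $2$ to the whole left side. This is because $u$ can be black in round $\tau_i(v)-1$ only if $\tau_{1-i}(u)<\tau_i(v)$, and $v$ can be black in round $\tau_{1-i}(u)-1$ only if the reverse inequality holds. Hence the left side is at most $\sum_{v\in Q}\omega(v)+\Gamma$.
\end{proof}

For $v\in U$, consider its neighbors outside $H$ in round $f(v)-1$ of the driven process. Let $\inn(v)$ be the weight of the black ones and $\out(v)$ the weight of the white ones. The white ones all lie outside $Z$. Since $v$ turns black,
\begin{align}
r\,d_H(v)+\inn(v)&\ge\beta\out(v) &&\text{if $f(v)$ is odd,}\label{eq:odd}\\
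\inn(v)&\ge\beta\bigl(r\,d_H(v)+\out(v)\bigr) &&\text{if $f(v)$ is even.}\label{eq:even}
\end{align}
Let $A=\{v\in U:\out(v)>\inn(v)\}$. By~\eqref{eq:even}, $f$ is odd on $A$, so $A\cap X=\emptyset$. We define the \emph{excess} $\xi(v)$ to be $\inn(v)-\out(v)-q$ for $v\in X$, and $\inn(v)-\out(v)$ for $v\in U\setminus(A\cup X)$. By~\eqref{eq:even} and integrality, every excess is nonnegative.

\begin{lemma}\label{lem:X}
Let $\beta>r$, $m=\lceil\beta/r\rceil$ and $|H|\le m$. Then every $v\in A$ has $d_H(v)=m$ and $\out(v)=\inn(v)+1$, and
\[
q|X|+\sum_{v\in U\setminus A}\xi(v)\le|A|+\Gamma.
\]
\end{lemma}

\begin{proof}
For $v\in A$, inequality~\eqref{eq:odd} gives $r\,d_H(v)\ge\beta(\out(v)-\inn(v))$. The first claim follows because $r(m-1)<\beta$ and $rm<\beta+r<2\beta$. If a node $u\notin Z$ is counted in $\inn(v)$, then $f(u)<f(v)$, so $v$ is counted in $\out(u)$. Hence $\sum_{v\in U}(\inn(v)-\out(v))\le\Gamma$, which is the second claim.
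\end{proof}

\begin{theorem}\label{thm:lower}
If $\beta>r$, there is a constant $N_0=N_0(\gamma,r)$ such that $|P|\le N_0$ for every graph and every elite of at most $\lceil\beta/r\rceil+1$ nodes.
\end{theorem}

\begin{proof}
Let $m=\lceil\beta/r\rceil$. Assume that there is a sequence of graphs and elites with $|Z|\le m+1$ and $|P|\to\infty$. We order each elite by degree and pass to a subsequence in which $|Z|$ is fixed and each of these degrees either is bounded or tends to infinity. Let $H$ consist of the elite nodes of the second kind. Below, $\Oh(1)$ means bounded along the subsequence. In particular, $\Gamma=\Oh(1)$.

We first show that $|H|\le m$. Let $t$ be minimal with $P_t\ne\emptyset$, and let $v\in P_t$. If $t\ge2$, then $v$ is white in round $t-2$ and black in rounds $t-1$ and $t$. So $\bw_{t-2}(v)+\bw_{t-1}(v)>\omega(v)$, and $v$ has a neighbor in $P_{t-1}$, which is impossible. Thus some elite node stays black in round $1$. Its degree is less than $(\beta+1)r|Z|$, so $H\ne Z$.

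Consider the process driven by $H$. By Lemma~\ref{lem:Q}, $|Q|=\Oh(1)$. Since $|P|\to\infty$, Lemma~\ref{lem:compare} gives, for all late members of the sequence, a node $z\in H$ with $d(z)\le(\beta+1)x+\Oh(1)$, where $x=d_X(z)$. In particular, $x\to\infty$. By Lemma~\ref{lem:X}, $A\subseteq N(z)$ and
\begin{equation}\label{eq:chain}
qx+\sum_{v\in U\setminus A}\xi(v)-\Oh(1)\;\le\;|A|\;\le\;d(z)-x\;\le\;\beta x+\Oh(1).
\end{equation}
This is a contradiction if $q>\beta$. As $q=\lceil r\beta\rceil$, the only remaining case is that $r=1$ and $\beta=m$ is an integer. Then all inequalities in~\eqref{eq:chain} are tight up to $\Oh(1)$. In Appendix~\ref{app:integer} we show that this determines almost the entire neighborhood of $z$ and again leads to a contradiction.
\end{proof}

\paragraph{Corollary.} By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $\kappa(\gamma,r)=\lceil\beta/r\rceil+2$ for $\beta>\sqrt{r^2+1}$, and the value is the same for dynamos as for winning sets. In particular,
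\[
\kappa(\gamma,1)=\left\lceil\frac1{1-\gamma}\right\rceil+1\quad\text{for }2-\sqrt2<\gamma<1,\qquad
\kappa\Bigl(1-\frac1{2r},\,r\Bigr)=4\quad\text{for }r\ge2.
\]

\section{Phase Transition in the $(\psi_1,\psi_2)$-Majority Model}
We now let the stubbornness of a node depend on its current color. The main result of this section is the following.

\begin{theorem}\label{thm:phase}
Fix $\psi_1,\psi_2\in(1/2,1]$ and let $r=1$. The minimum size of a winning set over all graphs with at least $n$ nodes is $\Oh(1)$ if $2\psi_2<1+\psi_1$ or $\psi_1=1$, and is $\Theta(\log n)$ otherwise. The same holds for dynamos.
\end{theorem}

If $\psi_1=1$, the center of a star and one leaf form a dynamo. The other cases follow from Theorems~\ref{thm:loglower}, \ref{thm:logupper} and~\ref{thm:constant} below.

\paragraph{Logarithmic Lower Bound.} We order the nodes in two ways: by the round in which they first turn black, and by the round in which they enter $P$. A node has few later neighbors in the first order and many earlier neighbors in the second. Both count the same edges, and comparing the two counts gives the condition on $\psi_1$ and $\psi_2$.

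\begin{theorem}\label{thm:loglower}
Let $\psi_1<1$ and $2\psi_2\ge1+\psi_1$. For every graph and every elite of $k$ nodes with influence factor $r$,
\[
|P|\le\frac{2r^2k^2}{1-\psi_1}\left(1+\frac{4r}{1-\psi_1}\right)^{k}.
\]
In particular, for fixed $r$, every winning set in an $n$-node graph has size $\Omega(\log n)$.
\end{theorem}

\begin{proof}
Let $a=1-\psi_1>0$ and $c=1-\psi_2$, so that $a\ge2c$. Let $v\in P_t\setminus P_{t-1}$ with $t\ge2$. Then $v$ is white in round $t-2$ and black in rounds $t-1$ and $t$. Hence $\ww_{t-2}(v)\le\lfloor c\,\omega(v)\rfloor$ and $\bw_{t-1}(v)\ge\lfloor a\,\omega(v)\rfloor+1$. The neighbors of $v$ in $P_{t-1}$ therefore have weight at least
\begin{equation}\label{eq:earlier}
\lfloor a\,\omega(v)\rfloor+1-\lfloor c\,\omega(v)\rfloor\;\ge\;\max\Bigl\{\lfloor c\,\omega(v)\rfloor+1,\ \frac a2\,\omega(v)\Bigr\}.
\end{equation}

Fix $t\ge1$. Let $\Delta_t=\sum_{z\in P_t\cap Z}d(z)$ and $S=P_t\setminus Z$, and let $e(S)$ be the number of edges inside $S$. We charge each such edge to an endpoint that first turns black no later than the other. Just before $v$ first turns black, its white neighbors have weight at most $\lfloor c\,\omega(v)\rfloor$, and so
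\[
e(S)\le\sum_{v\in S}\lfloor c\,\omega(v)\rfloor.
\]
On the other hand, $P_1\subseteq Z$, so~\eqref{eq:earlier} applies to each $v\in S$ in the round in which it enters $P$. Summing counts every edge inside $S$ at most once, which gives
\[
\sum_{v\in S}\bigl(\lfloor c\,\omega(v)\rfloor+1\bigr)\le e(S)+r\Delta_t.
\]
Thus $|S|\le r\Delta_t$. Since $|P_t\cap Z|\le\Delta_t$, the weight of $P_t$ is at most $2r\Delta_t$.

It remains to bound $\Delta_t$. A node $z\in P_1$ has $a\,d(z)\le a\,\omega(z)<rk$, so $\Delta_1\le rk^2/a$. By~\eqref{eq:earlier}, an elite node that enters $P$ in round $t\ge2$ has degree at most $(2/a)\cdot2r\Delta_{t-1}$. Each such node thus increases $\Delta$ by a factor of at most $1+4r/a$. Hence $\Delta_t\le(rk^2/a)(1+4r/a)^k$ for all $t$, and the claim follows from $|P_t|\le2r\Delta_t$.
\end{proof}

\paragraph{Logarithmic Upper Bound.} From here on, $r=1$. Fix $a$ with $1-\psi_1<a<1/2$, and put $\eta=(1-2a)/(3a)$. Let $Y_0$ be a set of at least $1/\eta$ nodes. A \emph{ladder} on $Y_0$ consists of \emph{hubs} $z_0,\dots,z_J$ and new disjoint sets $Y_1,\dots,Y_J$ with
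\[
|Y_{j+1}|=\lceil(1+\eta)|Y_j|\rceil\le(1+2\eta)|Y_j|\qquad(0\le j<J).
\]
The hub $z_j$ is joined to all of $Y_j\cup Y_{j+1}$, where $Y_{J+1}=\emptyset$, and may have up to $\eta|Y_j|$ further neighbors. The nodes of $Y_1,\dots,Y_J$ have no further neighbors.

\begin{lemma}\label{lem:ladder}
If the hubs are black in every even round and $Y_0$ is eventually black, then the whole ladder is eventually black.
\end{lemma}

\begin{proof}
The sets $Y_1,\dots,Y_J$ are black in every odd round. Suppose that $Y_j$ is eventually black. Since $d(z_j)\le(2+3\eta)|Y_j|=|Y_j|/a$ and $a>1-\psi_1$, the hub $z_j$ stays black from some even round on. After that, each node of $Y_{j+1}$ has one of its two neighbors black, so it stays black from some odd round on. The lemma follows by induction on $j$.
\end{proof}

\begin{theorem}\label{thm:logupper}
For all $\psi_1,\psi_2\in(1/2,1]$ and $n\ge2$, some connected graph with at least $n$ nodes has a dynamo of size $\Oh(\log n)$.
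\end{theorem}

\begin{proof}
Take a ladder on a clique $Y_0$ of size $\lceil1/\eta\rceil+1$, and let $Z$ consist of $Y_0$ and the hubs. Each node of $Y_0$ has at least half of its neighbors in $Y_0$, so $Y_0$ is always black. By induction, the hubs are black in even rounds and $Y_1,\dots,Y_J$ in odd rounds. By Lemma~\ref{lem:ladder}, $Z$ is a dynamo. It has $J+\Oh(1)$ nodes, and the graph has at least $(1+\eta)^J$.
\end{proof}

\paragraph{Dynamos of Constant Size.} A ladder spends one elite node on each constant factor of growth. When $2\psi_2<1+\psi_1$, the growth can take place among ordinary nodes. The key is to use some edges twice. A node receives a single pulse along these edges, which starts it alternating. The source of the pulse then changes parity. From then on, the same edges support the node in exactly those rounds in which it is black and has to decide whether to stay so. A bounded number of elite nodes can produce the pulses for the whole graph.

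\begin{theorem}\label{thm:constant}
If $\psi_1,\psi_2\in(1/2,1]$ and $2\psi_2<1+\psi_1$, there are arbitrarily large connected graphs with dynamos of size $\Oh(1)$. The nodes outside the dynamo have bounded degree.
\end{theorem}

The proof is given in Appendix~\ref{app:constant}. It does not depend on ties. In particular, if also $\psi_1\le\psi_2$, the same sets remain dynamos when each node chooses its own stubbornness factor in $[\psi_1,\psi_2]$, even anew in every round.

\section{Conclusion}
We studied how much protection stubbornness offers on the least favorable networks. A common stubbornness factor $\gamma\in(1/2,1)$ can be overcome by a number of elite nodes that is independent of the size of the network, and we found this number exactly when $\gamma/(1-\gamma)>\sqrt{r^2+1}$. With color-dependent stubbornness and $r=1$, the elite must grow precisely when $\psi_1<1$ and $2\psi_2\ge1+\psi_1$, and then only logarithmically. The success of stubbornness in the experiments of~\cite{OZ} must therefore rest on the structure of real networks.

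For $\gamma/(1-\gamma)\le\sqrt{r^2+1}$, we have shown that five elite nodes suffice but have not determined the exact number. We have also made no attempt to optimize the constants in Theorem~\ref{thm:phase}. It would be interesting to know how the size of the smallest dynamo behaves as $(\psi_1,\psi_2)$ approaches the critical line.

\appendix

\section{The Integer Case of Theorem~\ref{thm:lower}}\label{app:integer}
We continue the proof of Theorem~\ref{thm:lower} with $r=1$ and $\beta=q=m\ge2$. By~\eqref{eq:chain},
\begin{equation}\label{eq:tight}
\sum_{v\in U\setminus A}\xi(v)=\Oh(1)\qquad\text{and}\qquad d(z)=(m+1)x+\Oh(1).
\end{equation}
Moreover, $|A|\to\infty$, so $|H|=m$ by Lemma~\ref{lem:X}.

\paragraph{Fact 1.} \textit{The nodes of $U$ have degree $\Oh(1)$. Each node of $A$ is adjacent to all of $H$ and to exactly one other node.}

Each $v\in U$ has $\inn(v)-\out(v)\le\Oh(1)$ by~\eqref{eq:tight}, and $\inn(v)\ge m\out(v)-m$ by~\eqref{eq:odd} and~\eqref{eq:even}. Since $m\ge2$, both $\out(v)$ and $\inn(v)$ are bounded, and so is $d(v)=d_H(v)+\inn(v)+\out(v)$. For $v\in A$, Lemma~\ref{lem:X} and~\eqref{eq:odd} give $m+\inn(v)\ge m(\inn(v)+1)$. Hence $\inn(v)=0$ and $\out(v)=1$.

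\paragraph{Fact 2.} \textit{Call $v\in U\setminus A$ active if $\out(v)\ge1$. There are $\Oh(1)$ active nodes.}

If $v$ is active and $f(v)$ is even, then $\xi(v)\ge(m-1)\out(v)\ge1$ by~\eqref{eq:even}. By~\eqref{eq:tight}, there are $\Oh(1)$ such nodes. If $v$ is active and $f(v)$ is odd, then $\inn(v)\ge\out(v)\ge1$. So $v$ has a neighbor $u\notin H$ that is black in the even round $f(v)-1$. Either $u\in(Z\setminus H)\cup Q$, or $f(u)$ is even and smaller than $f(v)$, in which case $u$ is active. There are thus $\Oh(1)$ candidates for $u$, and each has bounded degree.

\paragraph{Fact 3.} \textit{All but $\Oh(1)$ neighbors of $z$ lie in components of $G-Z$ of the following form: a star with $m$ leaves, where the elite neighbors of each leaf are the nodes of $H$, and the only elite neighbor of the center is $z$.}

By~\eqref{eq:tight} and Facts 1 and 2, all but $\Oh(1)$ of the $x$ nodes $v\in X\cap N(z)$ have excess zero and have no neighbor that is active or lies in $Z\setminus H$. For such a node, \eqref{eq:even} gives
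\[
0=\xi(v)\ge m(d_H(v)-1)+(m-1)\out(v).
\]
So $d_H(v)=1$, $\out(v)=0$ and $\inn(v)=m$. Each of the $m$ neighbors $u\ne z$ of $v$ turns black before $v$, and therefore has $\out(u)\ge1$. As $u$ is not active, it lies in $A$. By Fact~1, $v$ is the center of a star of the stated form. These stars are disjoint and contain $(m+1)x-\Oh(1)$ neighbors of $z$, so Fact~3 follows from~\eqref{eq:tight}.

\medskip
Now consider the process driven by $H'=H\setminus\{z\}$, in which $z$ is always black. Let $Q'$ and $X'$ be the corresponding sets. In each star of Fact~3, the leaves are black exactly in the odd rounds and the center exactly in the positive even rounds. Indeed, whenever one of these nodes is black, its only black neighbor is $z$ and its other $m=\beta$ neighbors are white, so it turns white. Since the center has no neighbor in $H'$, the stars contain no node of $Q'\cup X'$.

In a driven process, the components of $G-Z$ evolve independently of each other. We may therefore delete the stars before applying Lemmas~\ref{lem:Q} and~\ref{lem:X} to $H'$. After the deletion, only $\Oh(1)$ edges join $Z\setminus H'$ to nodes outside $Z$, by Fact~3. The set $A$ of Lemma~\ref{lem:X} is now empty, because $|H'|<m$. Hence $|Q'|=\Oh(1)$ and $|X'|=\Oh(1)$.

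Finally, we apply Lemma~\ref{lem:compare} to $H'$ in the original graph. The degrees of the nodes of $H'$ tend to infinity, so the second alternative eventually fails. Thus $|P|\le|Q'|+|Z|=\Oh(1)$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
\paragraph{Parameters.} Since $1-\psi_1<2(1-\psi_2)$, we can choose rational numbers $a$ and $c$ with
\[
1-\psi_1<a<\min\{1/2,\ 2(1-\psi_2)\},\qquad a/2<c<\min\{a,\ 1-\psi_2\}.
\]
This proof and that of Lemma~\ref{lem:ladder} need only two properties of the updating rule.
\begin{itemize}
\item[(S1)] If at most a $c$ fraction of the neighbors of a node are white, the node is black in the next round.
\item[(S2)] If at least an $a$ fraction of the neighbors of a black node are black, the node stays black.
\end{itemize}
Let $\delta=a-c\in(0,c)$, $\lambda=c/\delta>1$ and $\eta=(1-2a)/(3a)$. Choose an integer $K\ge1$ such that $\mu:=2\lambda^{1-2K}\le\lambda-1$. Choose a positive integer $D$ such that $cD$, $\delta D$ and $\mu\delta D$ are integers. Put $\theta=\lceil1/c\rceil$ and $\rho_j=D\theta^{K+3-j}$ for $0\le j\le K+3$. Finally, choose an integer $J\ge\rho_0$ with
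\begin{equation}\label{eq:J}
\eta(1+\eta)^{J-\rho_0}\ge4K\rho_0.
\end{equation}
All of these depend only on $\psi_1$ and $\psi_2$. For every integer $\ell\ge1$ we build a graph from three parts.

\paragraph{Layers.} Let $M=2K\ell+1$, and take disjoint sets $L_1,\dots,L_M$. The \emph{height} of $L_i$ and of its nodes is $1$ plus the distance from $i-1$ to the nearest multiple of $2K$. The heights thus run through $1,2,\dots,K+1,K,\dots,2,1,2,\dots$. A layer of height $1$ is a \emph{valley}. Both $L_1$ and $L_M$ are valleys.

We set $|L_{i+1}|=\mu|L_i|$ if $L_i$ is a valley, and $|L_{i+1}|=\lambda|L_i|$ otherwise. Then $|L_{i+2K}|=2|L_i|$. So we can fix $|L_1|\ge1/\eta$, independently of $\ell$, such that all sizes are integer multiples of $\delta D$. The $2K$ layers that follow a valley increase in size up to the next valley. Hence
\begin{equation}\label{eq:size}
\sum_{i=1}^{M}|L_i|\le|L_1|+2K\sum_{j=1}^{\ell}2^j|L_1|\le4K|L_M|.
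\end{equation}
We join $L_i$ to $L_{i+1}$ by disjoint complete bipartite graphs, so that each node of $L_{i+1}$ has $\delta D$ neighbors in $L_i$, and each node of $L_i$ has $\mu\delta D$ neighbors in $L_{i+1}$ if $L_i$ is a valley and $\lambda\delta D=cD$ otherwise. We also add a clique $L_0$ of size $|L_1|+1$ and join $\delta D$ of its nodes to all of $L_1$.

\paragraph{Ladder.} We attach a ladder with hubs $z_0,\dots,z_J$ on $Y_0=L_M$. This gives each node of $L_M$ one more neighbor, namely $z_0$, and $1\le\mu\delta D$. At this stage, a node in a valley has degree at most $(1+\mu)\delta D\le cD$, and any other node of $L_1\cup\dots\cup L_M$ has degree $(\delta+c)D=aD$.

\paragraph{Delay Lines.} For each $v\in L_1\cup\dots\cup L_M$ we take a \emph{line} of sets $R_0^v,\dots,R_{K+3}^v$ with $|R_j^v|=\rho_j$, and join consecutive sets completely. Two of the sets are shared by all lines: $R_0^v=R_0$ consists of the last $\rho_0$ hubs of the ladder, and $R_3^v=R_3$ is a set of new nodes. All other sets are new and belong to one line only.

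If $v$ has height $h$, we join it to $cD$ nodes of $R_{h+2}^v$, its \emph{switching neighbors}. Its degree is now at most $(a+c)D<D$. We then join it to as many nodes of $R_{h-1}^v$ as are needed to make its degree exactly $D$. No edge is repeated, since $z_0\notin R_0$.

Each line gives a hub $z_j\in R_0$ at most $\rho_1+1\le\rho_0$ further neighbors. By~\eqref{eq:size} and~\eqref{eq:J}, the total is at most $4K\rho_0|L_M|\le\eta|Y_j|$, as a ladder requires. The elite is
\[
Z=L_0\cup\{z_0,\dots,z_J\}\cup R_3.
\]
Its size does not depend on $\ell$. The graph is connected and has at least $2^\ell$ nodes, and the degrees outside $Z$ are bounded independently of $\ell$.

\paragraph{Alternation.} We claim that every node is black in at least the following rounds.
\begin{center}
\begin{tabular}{ll}
\toprule
Nodes & Listed rounds\\
\midrule
$L_0$ & all rounds\\
hubs & $0,2,4,\dots$\\
$Y_1,\dots,Y_J$ & $1,3,5,\dots$\\
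a layer of height $h$ & $h,h+2,h+4,\dots$\\
$R_j^v$ & $j,j+2,j+4,\dots$, and also $j-3$ if $j\ge3$\\
\bottomrule
\end{tabular}
\end{center}
The nodes listed for round $0$ are those of $Z$. We proceed by induction on the round.

Each node of $L_0$ has at least half of its neighbors in $L_0$, so it stays black by (S2). The neighbors of a hub lie in the sets $Y_j$, in the sets $R_1^v$ and in valleys, all of which are listed for every odd round. The neighbors of $Y_1,\dots,Y_J$ are hubs. So (S1) applies to the hubs and to $Y_1,\dots,Y_J$.

Next, let $j\ge1$. If $R_j^v$ is listed for a round $t\ge1$, then $R_{j-1}^v$ is listed for round $t-1$. For each line containing it, a node of $R_j^v$ has $\theta\rho_j$ neighbors in the preceding set and at most $\rho_j$ other neighbors. The other neighbors form a fraction of at most $1/(\theta+1)<c$, so (S1) applies.

Finally, let $v$ lie in a layer of height $h$. In round $h-1$, all its neighbors are listed except those in layers of height $h+1$. In particular, the switching neighbors are listed, because $(h+2)-3=h-1$. There are at most $cD$ exceptions. If $v$ is in a valley, this is the bound $(1+\mu)\delta D\le cD$. Otherwise at most one adjacent layer has height $h+1$, and $v$ has $\delta D$ or $cD$ neighbors in it. In rounds $h+1,h+3,\dots$, all neighbors of $v$ are listed except the $cD$ switching neighbors. In both cases (S1) applies, which proves the claim.

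\paragraph{Taking Over.} The clique $L_0$ is always black. Suppose that $L_{i-1}$ is eventually black, and let $v\in L_i$ have height $h$. Consider a sufficiently late round with the parity of $h$. In this round $v$ is black, and so are its $\delta D$ neighbors in $L_{i-1}$ and its $cD$ switching neighbors. Since $\delta+c=a$, the node $v$ stays black by (S2). Hence $L_i$ is eventually black, and by induction so is $L_M=Y_0$.

By Lemma~\ref{lem:ladder}, the ladder, including $R_0$, is eventually black. By (S1), the same then holds for the sets $R_j^v$, successively for $j=1,\dots,K+3$. Therefore $Z$ is a dynamo. \qed

\end{document}
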